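# How many covariates can identification-robust inference for the LATE afford? The $N^{2/3}$ threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the limits of identification-robust inference for the local average treatment effect (LATE) when the covariates form $p$ cells and the nuisance functions are unrestricted. We construct a certified Anderson-Rubin test, which uses monotonicity to bound its own bias from the data. Its asymptotic size is controlled uniformly over $p$, the cell probabilities, and the strength of the instrument. Its confidence set has minimax expected length, up to constants, for every combination of sample size, number of cells, and complier share. Under local-to-zero compliance rates, the test matches the oracle Anderson-Rubin test when $p=o(N^{2/3})$. When $p/N^{2/3}\to\infty$, every valid test has trivial power at some law under which the covariates are irrelevant. By comparison, the product-rate condition of double/debiased machine learning requires $p=o(N^{1/2})$, and no test that stays valid without monotonicity can go past $N^{4/7}$.

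## 1 Introduction

We determine how many covariate cells a test for the LATE can accommodate when the instrument may be weak, and we construct a test that reaches this limit. The procedure (1) computes a stratified Anderson-Rubin (AR) statistic, (2) estimates an upper bound on the number of compliers that the statistic misses, and (3) enlarges the critical value by that bound.

Our starting point is Ma (2023), who combines the AR test with double/debiased machine learning (DML). Her analysis treats weak identification and high dimensionality as separate problems. Identification strength is measured by $NB^2$, where $N$ is the sample size and $B$ is the complier share. Dimensionality is handled by a rate condition that does not involve $B$: the number of relevant covariates must be small relative to $\sqrt N$. This leaves open whether the condition is needed, what can be learned when it fails, and whether $NB^2$ then still measures identification. Ma also notes that no pretest for weak identification is evident in this setting.

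We study these questions in the saturated model, where each of $p$ covariate cells has its own propensity score, first stage, and reduced form. Saturation is the standard way to secure a LATE interpretation without functional-form assumptions (Blandhol et al., 2022). It also produces cells in which only one value of the instrument is observed. Dropping those cells changes the estimand.

In this model a weak instrument makes high dimensionality easier to handle. Under monotonicity, the bias caused by a small cell is bounded by the compliers it contains. Compliance rates are nonnegative and cannot cancel across cells, so the data can certify that few compliers are hidden.

Let $h$ be an upper bound on the cell-level compliance rates. Among confidence sets that are valid over the whole model, we show that the optimal expected length is of order

$$
\min\Big\{1,\ \frac{N^{-1/2}+\zeta(h)}{B}\Big\},
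\qquad
\zeta(h)=\frac pN\cdot\frac{\sqrt{h+p^{-1/2}}}{\log(e+h\sqrt p)}. \tag{1.1}
$$

A single procedure attains (1.1) without knowing $B$ or $h$. The lower bound matches it, including the logarithm.

The leading case is $h\asymp B$. It holds in Ma's logit first stage, where treatment probabilities are bounded away from zero and one, and in her simulation design. With a strong instrument, the oracle length $1/(B\sqrt N)$ is then attainable only for $p\lesssim\sqrt N\log N$. The admissible number of cells grows as the instrument weakens, and it equals $N^{2/3}$ once $B\lesssim N^{-1/3}$.

For $B\asymp N^{-1/2}$ the transition is abrupt. Below $N^{2/3}$ cells, our test is asymptotically equivalent to the AR test that knows every nuisance function. Above $N^{2/3}$ cells, every valid test has trivial worst-case power. Monotonicity is essential: a test that is also valid in the presence of defiers has trivial worst-case power beyond $N^{4/7}$ cells.

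Finally, we obtain the optimal pretest for instrument relevance. It shows that a highly significant first stage need not imply that the LATE can be learned.

### 1.1 Relations to the Literature

The test belongs to the tradition of Anderson and Rubin (1949) and Staiger and Stock (1997), applied to the LATE of Imbens and Angrist (1994). Ma (2023) and Smucler, Lanni and Masip (2025) invert the orthogonal score under DML rate conditions (Chernozhukov et al., 2018). Unrestricted cell means converge at rate $\sqrt{p/N}$, so those conditions require $p=o(\sqrt N)$. Ma's sparse model and our saturated model are not nested.

Boot and Nibbering (2024) allow many cells and weak identification. They target a weighted LATE and require two observations at each instrument value in every cell. Mikusheva and Sun (2022) find the identification threshold for many instruments in a linear model. We target the unconditional LATE and allow cells of any size.

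The closest statistical work is Zeng et al. (2024). For the average treatment effect with $p$ cells, they prove the lower bound $N^{-1/2}+p/(N\log N)$, and Tan and Syrgkanis (2026) report a matching estimator. This rate is the case $B\asymp h\asymp1$ of (1.1). Zeng et al. also obtain faster rates when effects are assumed to be nearly homogeneous. Our coverage requirement includes no such assumption, so every gain must be verified from the data. Armstrong and Kolesár (2021) and Lee and Weidner (2021) account for worst-case bias through Lipschitz and outcome bounds, respectively. We know of no earlier result that gives (1.1) or the $N^{2/3}$ threshold.

Several of our techniques have known sources.

- Requiring coverage on a large class while measuring length on a smaller one follows Cai and Low (2004) and Robins and van der Vaart (2006). Spending part of the level on a nuisance bound follows Berger and Boos (1994).
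- Our weights are a variant of the polynomial bias reduction of Jiao et al. (2015) and Wu and Yang (2019).
- Hiding light cells behind heavier ones, with matched low-order moments, is a device from distribution testing (Batu et al., 2013; Canonne et al., 2018).
- Zeng et al. (2024) also reduce their lower bound to a line of cell parameters. Polyanskiy and Wu (2019) compare mixtures through generating functions.
- Rates that interpolate between testing and estimation appear in tolerant testing (Canonne et al., 2021; Kania et al., 2025).

### 1.2 Outline

Section 2 describes the procedure, Section 3 states the results, and Section 4 concludes. Appendix A collects lemmas, Appendix B treats the model without monotonicity, and Appendix C proves the main results.

## 2 Overview

This section explains the construction and postpones its guarantees to Section 3.

### 2.1 Notation and Target Parameter

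We observe $N\ge8$ i.i.d. copies of $W=(Y,D,Z,X)$. The instrument $Z$ and the treatment $D=D(Z)$ are binary. The outcome is $Y=Y(D)$, a notation that incorporates the exclusion restriction. The covariate $X\in\{1,\dots,p\}$ labels the cell. The number $p$ is known, and some cells may have probability zero. Define

$$
\pi_x=P(Z=1\mid X=x),\qquad c_x=P(D(1)>D(0)\mid X=x),
$$

with $c_x=0$ in cells of probability zero. Let $\tau_x$ be the average treatment effect among the compliers of cell $x$. The complier share, the average cell compliance rate, and the LATE are

$$
B=E[c_X],\qquad \bar c=\frac1p\sum_{x=1}^pc_x,\qquad \theta_P=\frac{E[c_X\tau_X]}{B}.
$$

Outcomes lie in $[0,1]$, so $\theta_P\in\Theta=[-1,1]$.

For a function $V$ of $(Y,D)$, write $\mu^V_z(x)=E[V\mid Z=z,X=x]$ and $\Delta_x(V)=\mu_1^V(x)-\mu_0^V(x)$. Under the LATE assumptions, for every $\theta\in\Theta$,

$$
\Delta_x(D)=c_x\ge0,\qquad \Delta_x(Y-\theta D)=c_x(\tau_x-\theta)\in[-2c_x,2c_x]. \tag{2.1}
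$$

### 2.2 Anderson-Rubin-Type Score and a Certificate for Its Bias

Let

$$
\varphi^V(W)=\Delta_X(V)+\frac{Z\{V-\mu_1^V(X)\}}{\pi_X}-\frac{(1-Z)\{V-\mu_0^V(X)\}}{1-\pi_X}.
$$

The orthogonal score used by Ma (2023) is $\psi(W;\theta,\eta_0)=\varphi^{Y-\theta D}(W)$, where $\eta_0=(\mu^Y,\mu^D,\pi)$. Its mean is $B(\theta_P-\theta)$, and we denote its variance by $\Omega(\theta)$. Our benchmark is the *oracle AR test*, which rejects $\theta$ when

$$
\frac{\{\sum_{i\le N}\psi(W_i;\theta,\eta_0)\}^2}{N\,\Omega(\theta)}>\chi^2_{1,1-\alpha}.
$$

Let $n_{zx}$ count the observations with $(Z,X)=(z,x)$, and let $n_x=n_{0x}+n_{1x}$. Let $\hat\Delta_x(V)$ be the difference between the sample means of $V$ at $Z=1$ and $Z=0$ in cell $x$. We set it to zero if $n_{0x}n_{1x}=0$. The natural feasible statistic is $\sum_xn_x\hat\Delta_x(Y-\theta D)$.

To see where $N^{2/3}$ comes from, consider cells with expected counts $\lambda_x\le1$. The statistic misses about $\sum_x\lambda_xc_x$ of their compliers, and by (2.1) its bias is at most twice that number. Pairs of observations that share a cell estimate a different quantity, $\sum_x\lambda_x^2c_x$, with standard deviation $O(\sqrt p)$. Since $0\le c_x\le1$,

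$$
\sum_x\lambda_xc_x\le\Big(p\sum_x\lambda_x^2c_x\Big)^{1/2}.
$$

When compliers are rare, the data therefore certify a bias of order at most $p^{3/4}$. This is negligible relative to $\sqrt N$ exactly when $p=o(N^{2/3})$.

When compliers are more common, it pays to reduce the bias before bounding it. Let $s(y)=\sin^2(\sqrt y)/y$, which is an entire function with $s(0)=1$. For integers $L,j\ge0$ and $k\in\{1,2\}$, define

$$
\rho_{k,L}(j)=\frac{d^j}{dy^j}\,s(Ly)^k\Big|_{y=0}.
$$

The cell weights are

$$
w_{L,x}=n_{0x}\{1-\rho_{1,L}(n_{1x})\}+n_{1x}\{1-\rho_{1,L}(n_{0x})\},
$$

$$
w'_{L,x}=n_{0x}n_{1x}\{\rho_{2,L}(n_{1x}-1)+\rho_{2,L}(n_{0x}-1)\}.
$$

Both are zero when $n_{0x}n_{1x}=0$. The statistic and its *certificate* are

$$
T_L[V]=\sum_xw_{L,x}\hat\Delta_x(V),\qquad \hat H_L=\sum_xw'_{L,x}\hat\Delta_x(D). \tag{2.2}
$$

For $L=0$, $T_0$ is the natural statistic above. The certificate $\hat H_0$ is then a first stage computed from the cells in which some instrument value occurs exactly once.

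### 2.3 Inference Procedure

Let $\varepsilon$ be the overlap bound of Assumption 3.1, let $\alpha\in(0,1/2)$ be the level, and let $A\ge1$ be a constant.

**Algorithm 2.1** (Certified AR test).

*Step 1.* Set $n=N-N^{2/3}$ and draw $\tilde N\sim\mathrm{Poisson}(n)$ independently of the data. If $\tilde N>N$, report $CI_\alpha=\Theta$. Otherwise use the first $\tilde N$ observations in the remaining steps.

*Step 2.* Estimate $\mu^Y$ and $\mu^D$ by cell means, using zero where there are no observations. Estimate $\pi_x$ by $n_{1x}/n_x$, truncated to $[\varepsilon,1-\varepsilon]$. With these estimates $\hat\eta$, put $\hat S(\theta)=\{\sum_{i\le\tilde N}\psi(W_i;\theta,\hat\eta)^2\}^{1/2}$.

*Step 3.* Set

$$
\gamma=\frac\alpha2\min\Big\{1,\frac{p^{3/4}}{\sqrt N}\Big\},\qquad z_*=\Phi^{-1}\Big(1-\frac{\alpha-\gamma}2\Big),\qquad t=\frac A{\sqrt\gamma},\qquad \ell_L=te^{10L}\sqrt p.
$$

Write $\hat H_L^+=\max\{\hat H_L,0\}$. Let $\hat L$ minimize, over $L\in\{0,1,2,\dots\}$, the margin

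$$
U_L=2\sqrt{(p/\varepsilon)(\hat H_L^++\ell_L)}+(z_*+2)\ell_L .
$$

*Step 4.* Reject $\theta$ when

$$
|T_{\hat L}[Y-\theta D]|>z_*\hat S(\theta)+U_{\hat L}.
$$

The confidence set $CI_\alpha$ consists of the values in $\Theta$ that are not rejected.

**Remark 2.1.** Step 1 discards a vanishing fraction of the sample and makes the cells independent. The search in Step 3 is finite because $U_L\ge2\ell_L$. The numerical constants are chosen to keep the proofs short and are conservative.

## 3 Theory

We establish size first, then optimal length, and then the threshold for power.

**Assumption 3.1** (LATE model).

(i) Independence: $(Y(0),Y(1),D(0),D(1))\perp\!\!\!\perp Z\mid X$.

(ii) Monotonicity: $D(1)\ge D(0)$.

(iii) Overlap: $\varepsilon\le\pi_X\le1-\varepsilon$ for a known $\varepsilon\in(0,1/4]$.

(iv) Bounded outcomes: $Y(0),Y(1)\in[0,1]$.

(v) Relevance: $B>0$.

Let $\mathcal P_p$ be the set of laws with $p$ cells that satisfy Assumption 3.1. The assumption contains no sparsity, smoothness, cell-size, or rate condition.

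**Theorem 3.1** (Uniform size). *There are constants $A_0$ and $C$, depending only on $\varepsilon$, such that for all $A\ge A_0$, $N\ge8$, and $p\ge1$,*

$$
\sup_{P\in\mathcal P_p}P(\theta_P\notin CI_\alpha)\le\alpha+CN^{-1/6}.
$$

*Proof.* See Appendix C.1. ∎

From now on $A=A_0$. Unless stated otherwise, the positive constants $c,C,N_0$ and those implicit in $\lesssim$ depend only on $(\alpha,\varepsilon)$.

We measure length by diameter, with $\operatorname{diam}\emptyset=0$. For $0<2b\le h\le1$, let

$$
\mathcal Q(b,h)=\{P\in\mathcal P_p:\ B\ge b,\ \max_xc_x\le h\}.
$$

The function $\zeta$ in (1.1) can be written as

$$
N\zeta(h)=p^{3/4}\,\frac{\sqrt{1+y}}{\log(e+y)},\qquad y=h\sqrt p. \tag{3.1}
$$

It is increasing in $h$, because $(e+y)\log(e+y)\ge2(1+y)$. In particular, $N\zeta(h)\ge p^{3/4}$.

**Theorem 3.2** (Optimal length).

*(i) For all $N\ge8$, $p\ge1$, and $P\in\mathcal P_p$,*

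$$
E_P[\operatorname{diam}CI_\alpha]\le C\min\Big\{1,\frac{N^{-1/2}+\zeta(\bar c)}B\Big\}.
$$

*(ii) Let $N\ge N_0$, $p\ge1$, and $0<2b\le h\le1$. Every possibly randomized set $CI\subset\Theta$ with $\inf_{P\in\mathcal P_p}P(\theta_P\in CI)\ge1-\alpha$ satisfies*

$$
\sup_{P\in\mathcal Q(b,h)}E_P[\operatorname{diam}CI]\ge c\min\Big\{1,\frac{N^{-1/2}+\zeta(h)}b\Big\}.
$$

*Proof.* See Appendices C.2 and C.3. ∎

For large $N$, the set $CI_{\alpha/2}$ meets the coverage requirement in (ii). It is therefore rate optimal on all the classes $\mathcal Q(b,h)$ at once. The upper bound uses only the average rate $\bar c$, so it allows a few cells to have high compliance.

**Remark 3.1** (Identification strength). Theorem 3.2 replaces the concentration parameter $NB^2$ by $NB^2/\{1+N\zeta(h)^2\}$. Take $h\asymp b$ and $p\asymp N^a$. Valid confidence sets can shrink uniformly over $\mathcal Q(b,h)$ exactly under the following conditions.

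| Number of cells | Necessary and sufficient complier share |
|---|---|
| $a\le2/3$ | $b\gg N^{-1/2}$ |
| $2/3\le a\le4/5$ | $b\gg p^{3/4}/N$ |
| $4/5<a\le1$ | $b\gg\{p/(N\log p)\}^2$ |

In the next theorem, $p$ and $P$ may vary with $N$.

**Theorem 3.3** (The threshold for power).

*(i) Let $P\in\mathcal P_p$ and suppose that $\sqrt N\zeta(\bar c)\to0$. This holds whenever $p=o(N^{2/3})$ and $\bar c=O(N^{-1/3})$. Let $\theta_N\in\Theta$ satisfy $\liminf\Omega(\theta_N)>0$ and $\sqrt NB(\theta_P-\theta_N)=O(1)$. Then the certified and oracle AR tests of $\theta_N$ agree with probability tending to one. Their rejection probability is*

$$
\Pr\Big\{\chi_1^2\Big(\frac{NB^2(\theta_P-\theta_N)^2}{\Omega(\theta_N)}\Big)>\chi^2_{1,1-\alpha}\Big\}+o(1).
$$

*(ii) Suppose that $p/N^{2/3}\to\infty$. Fix $\kappa>0$ and $\theta_0\in(0,1/2)$. Let $\phi_N$ be any tests with*

$$
\limsup_{N\to\infty}\ \sup_{P\in\mathcal P_p:\,\theta_P=\theta_0}E_P[\phi_N]\le\alpha.
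$$

*Then there are laws $P_N\in\mathcal P_p$ with $B=\kappa/\sqrt N$ and $\theta_{P_N}=0$, under which $X$ is independent of all other variables, such that $\limsup_NE_{P_N}[\phi_N]\le\alpha$.*

*Proof.* See Appendix C.4. ∎

Part (i) extends the weak-identification power formula of Ma (2023, Proposition 1) to $o(N^{2/3})$ unrestricted cells. At the laws in part (ii), the oracle test has power close to one when $\kappa$ is large. The entire loss comes from having to allow for confounding that is in fact absent.

Our last result concerns pretesting. The null hypothesis $B=0$ consists of all laws that satisfy Assumption 3.1(i)–(iv) and have no compliers. The risk of a test is the sum of its largest type I and type II error probabilities.

**Proposition 1** (Testing relevance). *Fix $\delta\in(0,1)$ and put*

$$
\varrho=N^{-1/2}+\frac{p^{1/2}\min\{p,N\}^{1/4}}N .
$$

*There are constants $c,C,N_0$, depending only on $(\delta,\varepsilon)$, such that the following holds for $N\ge N_0$. Some test of $B=0$ has risk at most $\delta$ against $B\ge C\varrho$. Every test has risk at least $1-\delta$ against $B\ge c\min\{\varrho,1\}$.*

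*Proof.* See Appendix C.5. ∎

Suppose that $\sqrt N\log N\ll p\le N$, and choose $b$ with $\varrho\ll b\ll p/(N\log p)$. Relevance is then detected with probability tending to one throughout $\mathcal Q(b,1)$. Yet by Theorem 3.2(ii), no valid confidence set shrinks uniformly on that class.

## 4 Conclusion

In the saturated LATE model, the cost of covariates depends on the strength of the instrument. Monotonicity ties the bias from small cells to their compliers, and the data can bound the number of those compliers. This yields the optimal length (1.1) and, under weak identification, a threshold of $N^{2/3}$ cells.

The results require discrete covariates, bounded outcomes, and a known overlap bound. We have not calibrated the margin for small samples. The exact power envelope at $p\asymp N^{2/3}$ remains open.

# Appendix

## A Useful Lemmas

### A.1 Lemmas for the Upper Bounds

Extend the data to an infinite i.i.d. sequence, so that the statistics are also defined when $\tilde N>N$. We have $N/2\le n\le N$, and the Chernoff bound gives $P(\tilde N>N)\le\exp(-N^{1/3}/2)$.

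Discard the cells of probability zero. The remaining cells are independent, and the counts $n_{zx}$ are independent Poisson variables with means $a_{zx}=nP(Z=z,X=x)$. We drop the subscript $x$ when working within a cell. Overlap gives

$$
\frac{a_0}{a_1}+\frac{a_1}{a_0}=\frac1\pi+\frac1{1-\pi}-2\le\frac1\varepsilon. \tag{A.1}
$$

Define the missing weight

$$
d_{L,x}=n_x-w_{L,x}=n_0\rho_{1,L}(n_1)+n_1\rho_{1,L}(n_0).
$$

Constants in this subsection depend only on $\varepsilon$. None of its lemmas uses $B>0$.

**Lemma A.1** (Weights). *For every cell and every $L\ge0$,*

$$
E[d_{L,x}]=\sum_{z=0}^1a_{1-z}e^{-a_z}s(La_z)\ge0,\qquad E[w'_{L,x}]=a_0a_1\sum_{z=0}^1e^{-a_z}s(La_z)^2,
$$

$$
E[d_{L,x}^2]+E[(w'_{L,x})^2]\le Ce^{18L}\min\{1,a_0+a_1\}.
$$

*Proof.* Let $\xi_k$ be a sum of $2k$ independent uniform variables on $[-1,1]$. Then $s(y)^k=E\cos(\xi_k\sqrt y)$ and $|\xi_k|\le4$. Since $(2j)!\ge2^j(j!)^2$,

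$$
|\rho_{k,L}(j)|\le\frac{(16L)^jj!}{(2j)!}\le\frac{(8L)^j}{j!}.
$$

Hence $(j+3)^2|\rho_{k,L}(j)|\le C(9L)^j/j!\le Ce^{9L}$.

For $M\sim\mathrm{Poisson}(a)$, Taylor's formula gives $E\rho_{k,L}(M)=e^{-a}s(La)^k$. The two means follow from this, independence, and the identity $E[Mg(M-1)]=aE[g(M)]$.

Each of $d_{L,x}$ and $w'_{L,x}$ is a sum of two terms $n_{1-z}g(n_z)$ with $\sup_j(j+2)|g(j)|\le Ce^{9L}$. By (A.1), $E[n_{1-z}^2]\le\varepsilon^{-2}(a_z+a_z^2)$. Finally,

$$
(a+a^2)E[g(M)^2]=E[Mg(M-1)^2+M(M-1)g(M-2)^2]\le Ce^{18L}P(M\ge1),
$$

and $P(M\ge1)\le\min\{1,a\}$. ∎

Let $\beta_L=\sum_xc_xE[d_{L,x}]$ be the expected missing complier weight, and let $H_L=E[\hat H_L]$.

**Lemma A.2** (Certificate). *For $L\ge0$,*

$$
0\le\beta_L\le\sqrt{pH_L/\varepsilon},\qquad \operatorname{Var}(\hat H_L)\le Ce^{18L}\min\{p,N\}.
$$

*For $L\ge1$, also $H_L\le p\bar c/(\varepsilon L^2)$.*

*Proof.* Conditioning on the counts gives $H_L=\sum_xc_xE[w'_{L,x}]$. Because $c_x\ge0$, the Cauchy–Schwarz inequality yields

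$$
\beta_L^2\le\Big(\sum_{x,z}c_x\frac{a_{1-z,x}}{a_{zx}}\Big)\Big(\sum_{x,z}c_xa_{0x}a_{1x}e^{-2a_{zx}}s(La_{zx})^2\Big)\le\frac p\varepsilon H_L .
$$

The variance bound follows from Lemma A.1, independence across cells, and $|\hat\Delta_x(D)|\le1$. The last claim follows from $0\le s(y)\le1/y$ and (A.1). ∎

**Lemma A.3** (Linearization). *Let $\theta\in\Theta$ and $V\in\{D,\,Y-\theta D\}$. Put $R_L[V]=T_L[V]-\sum_{i\le\tilde N}\varphi^V(W_i)$ and $\sigma(\theta)^2=E[\psi(W;\theta,\eta_0)^2]$. Then*

$$
|E R_L[V]|\le2\beta_L,\qquad \operatorname{Var}(R_L[V])\le Ce^{18L}p,\qquad E\big[\{\hat S(\theta)-\sigma(\theta)\sqrt n\}^2\big]\le Cp .
$$

*Moreover, $ER_L[D]=-\beta_L$.*

*Proof.* Within a cell, let $\bar u_z$ be the sample mean of $V-\mu_z^V$ at $Z=z$, with $\bar u_z=0$ if $n_z=0$. The cell contributes to $R_L[V]$ the amount

$$
-d_{L,x}\{\Delta_x(V)+\bar u_1-\bar u_0\}+\Big(n_0-\frac{a_0}{a_1}n_1\Big)\bar u_1-\Big(n_1-\frac{a_1}{a_0}n_0\Big)\bar u_0 .
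$$

Given the counts, $\bar u_z$ is bounded and centered, with variance at most $8/(n_z+1)$. The contribution therefore has mean $-\Delta_x(V)E[d_{L,x}]$. The statements about means follow from (2.1).

For $M\sim\mathrm{Poisson}(a)$ we have $E[1/(M+1)]=(1-e^{-a})/a\le1/a$. Expanding the square gives

$$
E\frac{(M-a)^2}{M+1}=\frac{(a+1)\{1-(a+1)e^{-a}\}}a.
$$

This is at most $2$ for $a\ge1$. For $a<1$, the left side is at most $E(M-a)^2<1$. Hence

$$
E\frac{(n_0-n_1a_0/a_1)^2}{n_1+1}=E\frac{a_0+(a_0/a_1)^2(n_1-a_1)^2}{n_1+1}\le\frac1\varepsilon+\frac2{\varepsilon^2}.
$$

By symmetry and Lemma A.1, each cell's contribution has second moment at most $Ce^{18L}$. This proves the variance bound.

For the bound on $\hat S$, write $\psi_i$ and $\hat\psi_i$ for the scores at $\eta_0$ and $\hat\eta$. The score is bounded and Lipschitz in the nuisance values on their ranges. Given the counts, each estimated cell mean has mean squared error at most $2/(n_z+1)$. In addition, $E[n_x/(n_z+1)]\le1+1/\varepsilon$ and $E[n_x(\hat\pi_x-\pi_x)^2]\le1/4$. Therefore $E\sum_{i\le\tilde N}(\hat\psi_i-\psi_i)^2\le Cp$. If $\sigma=\sigma(\theta)>0$, then

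$$
E\Big[\Big\{\Big(\sum_{i\le\tilde N}\psi_i^2\Big)^{1/2}-\sigma\sqrt n\Big\}^2\Big]\le\frac{\operatorname{Var}(\sum_{i\le\tilde N}\psi_i^2)}{n\sigma^2}=\frac{E\psi_1^4}{\sigma^2}\le C .
$$

The left side is zero if $\sigma=0$. The triangle inequality for the Euclidean norm completes the proof. ∎

For fixed $\theta$, collect the fluctuations in one variable:

$$
\Xi_\theta=\frac{|\hat S(\theta)-\sigma(\theta)\sqrt n|}{\sqrt p}+\sup_{L\ge0}\frac{|\hat H_L-H_L|+\sum_{V\in\{D,\,Y-\theta D\}}|R_L[V]-ER_L[V]|}{e^{10L}\sqrt p}.
$$

Bound the squared supremum by the sum of squares and use $\sum_Le^{-2L}<\infty$. Lemmas A.2 and A.3 then give a constant $A_0\ge1$, depending only on $\varepsilon$, such that

$$
E[\Xi_\theta^2]\le A_0^2. \tag{A.2}
$$

### A.2 Lemmas for the Lower Bounds

A *configuration* assigns to each cell an intensity $\lambda_x$ and a conditional law. It defines a law $P$ through $P(X=x)\propto\lambda_x$. In the associated *Poisson experiment*, cell $x$ supplies an independent $\mathrm{Poisson}(\lambda_x)$ number of observations. Our configurations have one large cell and $k\le p-1$ small cells.

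*The large cell* has intensity $2N$ and a law $\Pi(c,\tau)$, where $c\in[0,1]$ and $|\tau|\le1/2$. Under $\Pi(c,\tau)$, the instrument is an independent fair coin. With probability $c$, a unit is a complier with $Y(1)\sim\mathrm{Bern}(1/2)$ and $Y(0)\sim\mathrm{Bern}(1/2-\tau)$. Otherwise it is an always-taker or a never-taker with equal probability, and $Y(d)\sim\mathrm{Bern}(1/4+d/2)$.

For $c\le1/2$, the induced laws of $(Y,D,Z)$ satisfy

$$
\chi^2\big(\Pi(c,\tau)\,\|\,\Pi(c,0)\big)\le16c^2\tau^2,\qquad \chi^2\big(\Pi(c,0)\,\|\,\Pi(0,0)\big)\le16c^2. \tag{A.3}
$$

The first bound holds because $\tau$ moves two probabilities, each at least $1/32$, by $c|\tau|/2$. The second holds because $\Pi(c,0)=(1-c)\Pi(0,0)+c\,\Pi(1,0)$ and all eight probabilities of $\Pi(0,0)$ are at least $1/16$.

*A small cell of type $(\lambda,v)$* has intensity $\lambda$ and a tilt $v=(v_1,v_2)\in[-\lambda/2,\lambda/2]^2$. The four counts of $(Z,D)=(z,d)$ have Poisson means

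$$
\tfrac14\{\lambda+v_1(2z-1)+v_2(2d-1)\}.
$$

Call their joint law $Q_{\lambda,v}$, and put $Q=Q_{1,0}$. The propensity score is $(1+v_1/\lambda)/2\in[1/4,3/4]$. The first stage is

$$
\Delta_x(D)=\frac{-v_1v_2}{\lambda^2-v_1^2}. \tag{A.4}
$$

Take $Y(d)\sim\mathrm{Bern}(1/4+d/2)$ independently of the compliance type. When $v_1v_2\le0$, the cell can be realized without defiers, and $\tau_x=1/2$. When $v=0$, its law is $\Pi(0,0)$. The law of $Y$ given $(Z,D)$ is the same in all small cells, so the four counts are sufficient.

We write $\mathrm{TV}$ for total variation distance and use $\mathrm{TV}\le\sqrt{\chi^2}$. Changing the law of a cell of intensity $\lambda$ moves the Poisson experiment by at most $(\lambda\chi^2)^{1/2}$ in $\mathrm{TV}$. This follows from Pinsker's inequality, because the Kullback–Leibler divergence is $\lambda$ times that of one observation.

**Lemma A.4** (Reductions).

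*(i) For two priors on configurations, the $\mathrm{TV}$ between the mixtures of $N$ i.i.d. observations exceeds that between the mixtures of Poisson experiments by at most $4/N$.*

*(ii) Let $\nu_0,\nu_1$ be priors on $\mathcal P_p$ whose $N$-sample mixtures are within $\delta$ in $\mathrm{TV}$. Suppose that $\theta_-<\theta_+$ and*

$$
\nu_0(P\in\mathcal Q,\ \theta_P\le\theta_-)\ge1-\delta,\qquad \nu_1(\theta_P\ge\theta_+)\ge1-\delta .
$$

*Then every $CI$ with coverage $1-\alpha$ on $\mathcal P_p$ satisfies*

$$
\sup_{P\in\mathcal Q}E_P[\operatorname{diam}CI]\ge(1-2\alpha-3\delta)(\theta_+-\theta_-).
$$

*Proof.* (i) The total intensity is at least $2N$. By Chebyshev's inequality, the Poisson experiment has fewer than $N$ observations with probability at most $2/N$. Otherwise, the first $N$ observations in a random order are an i.i.d. sample from $P$.

(ii) Under $\nu_1$, the set $CI$ meets $[\theta_+,1]$ with probability at least $1-\alpha-\delta$. Under $\nu_0$, this probability is at least $1-\alpha-2\delta$. Also under $\nu_0$, the event $\{P\in\mathcal Q,\ \theta_P\le\theta_-,\ \theta_P\in CI\}$ has probability at least $1-\alpha-\delta$. On the intersection of the two events, the diameter is at least $\theta_+-\theta_-$. ∎

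Let $K$ be a probability measure on $[-1/2,1/2]^2$. The *two-type prior* $(k,q,\lambda_0,K)$ draws $k$ small cells independently. Each has type $(1,0)$ with probability $q$. Otherwise it has type $(\lambda_0,\lambda_0v)$ with $v\sim K$.

**Lemma A.5** (Masking). *Let $\lambda_0\in(0,1]$ and $r\ge2$. Suppose that $K_0$ and $K_1$ have the same moments of total degree below $r$. Put $F_i=\int Q_{\lambda_0,\lambda_0v}\,K_i(dv)$. Then*

$$
\int\frac{(dF_1-dF_0)^2}{dQ}\le2\lambda_0^{2r}.
$$

*The $\chi^2$ divergence between the small-cell data under the corresponding two-type priors is at most $\exp(2k\lambda_0^{2r}/q)-1$.*

*Proof.* For Poisson laws with means $f,f',g$, we have $\int dP_f\,dP_{f'}/dP_g=\exp\{(f-g)(f'-g)/g\}$. Multiplying over the four counts gives

$$
\int\frac{dQ_{\lambda_0,\lambda_0v}\,dQ_{\lambda_0,\lambda_0v'}}{dQ}=\exp\{(1-\lambda_0)^2+\lambda_0^2\,v\cdot v'\}.
$$

Integrate against $K_1-K_0$ in both $v$ and $v'$, and expand the exponential in powers of $v\cdot v'$. Terms of order below $r$ vanish. Since $|v\cdot v'|\le1/2$, the rest is at most $4e\lambda_0^{2r}\sum_{j\ge2}2^{-j}/j!\le2\lambda_0^{2r}$.

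The mixture law of one cell dominates $qQ$, so its $\chi^2$ divergence is at most $2\lambda_0^{2r}/q$. The last claim follows because $1+\chi^2$ multiplies over independent cells. ∎

Except in the proof of Proposition 2, we use $r=2$ with

$$
K_0=\text{the point mass at }0,\qquad K_1=\text{the uniform law on }\{\pm(1/2,-1/2)\}. \tag{A.5}
$$

The next lemma provides two distributions of cell intensities that are hard to tell apart. One has an atom at zero, and the other is supported on $[1/L,\infty)$. For $j\in\mathbb Z$, let $f_j=\{\sin(j/2)/(j/2)\}^4$, with $f_0=1$. Let $J$ be an integer-valued variable with $\Pr(J=j)\propto f_j$. Note that $EJ^2<\infty$.

**Lemma A.6** (Alternating mixtures). *Let $L\ge1$ be real and $M\mid J\sim\mathrm{Poisson}(J^2/L)$. Put $G_e(i)=\Pr(M=i,\ J\text{ even})$ and $G_o(i)=\Pr(M=i,\ J\text{ odd})$. Then, for an absolute constant $C$,*

$$
\sum_{i\ge0}|G_e(i)-G_o(i)|\le Ce^{-L/24}.
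$$

*Proof.* For complex $y$ with $|y|<1$, put $a=(1-y)/L$. Then

$$
F(y):=\sum_i\{G_e(i)-G_o(i)\}y^i=\Pr(J=0)\sum_{j\in\mathbb Z}(-1)^jf_je^{-aj^2}.
$$

Let $\xi$ equal $\pi$ plus the sum of four independent uniform variables on $[-1/2,1/2]$. Then $(-1)^jf_j=E[e^{\mathrm ij\xi}]$, and $\xi$ is at distance at least $1$ from $2\pi\mathbb Z$. Poisson summation gives

$$
\sum_{j\in\mathbb Z}e^{\mathrm ij\xi-aj^2}=\sqrt{\pi/a}\,\sum_{l\in\mathbb Z}e^{-(\xi-2\pi l)^2/(4a)}.
$$

On the unit disk, $\operatorname{Re}(1/a)\ge L/2$. Hence $|F(y)|\le C\sqrt{L/|1-y|}\,e^{-L/8}$.

Take $I=\lceil e^{L/24}\rceil\ge2$. Cauchy's estimate on the circle $|y|=1-1/I$ shows that $|G_e(i)-G_o(i)|\le C\sqrt{LI}\,e^{-L/8}$ for $i<I$. The terms with $i\ge I$ sum to at most $\Pr(M\ge I)\le EJ^2/I$. The total is at most $C\sqrt L\,e^{-L/16}+Ce^{-L/24}\le C'e^{-L/24}$. ∎

## B Beyond the LATE Case: Dropping Monotonicity

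The orthogonalized AR test is a test of the moment condition $E[\psi(W;\theta_0,\eta_0)]=0$. This condition is meaningful even when there are defiers. We now show that no refinement of that test can reach $N^{2/3}$ cells while remaining valid in their presence.

Let $\mathcal P_p^\pm\supset\mathcal P_p$ consist of the laws that satisfy Assumption 3.1(i), (iii), and (iv), have $E[D(1)-D(0)]>0$, and have either no defiers or no compliers within each cell.

**Proposition 2** (The value of monotonicity). *Suppose that $p/N^{4/7}\to\infty$. Fix $\kappa>0$ and $\theta_0\in(0,1/2)$, and put $b=\kappa/\sqrt N$. Let $\phi_N$ have asymptotic size at most $\alpha$, uniformly over the laws in $\mathcal P_p^\pm$ with $E[\psi(W;\theta_0,\eta_0)]=0$. Then there are laws $P_N\in\mathcal Q(b/2,b)$ with $\theta_{P_N}=0$ and $\Omega(\theta_0)\ge3/16$ such that $\limsup_NE_{P_N}[\phi_N]\le\alpha$.*

*Proof.* See Appendix C.6. ∎

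The laws $P_N$ themselves satisfy monotonicity. For $N^{4/7}\ll p\ll N^{2/3}$, Theorem 3.3(i) shows that the certified test has oracle power at these same laws.

## C Proofs of the Main Results

### C.1 Proof of Theorem 3.1

Write $\Psi=\sum_{i\le\tilde N}\psi(W_i;\theta_P,\eta_0)$ and $\sigma=\sigma(\theta_P)$. By (A.2), the event $\{\Xi_{\theta_P}\le t\}$ has probability at least $1-\gamma$. On this event, $H_L\le\hat H_L^++\ell_L$ for all $L$. Lemmas A.2 and A.3 then give, simultaneously for all $L$,

$$
|T_L[Y-\theta_PD]|\le|\Psi|+2\beta_L+\ell_L\le|\Psi|+U_L-(z_*+1)\ell_L .
$$

On the same event, $\hat S(\theta_P)\ge\sigma\sqrt n-\ell_0$. Whatever the value of $\hat L$, rejection therefore implies

$$
|\Psi|>z_*\sigma\sqrt n+\ell_0. \tag{C.1}
$$

The variable $\Psi$ is a centered Poisson sum with bounded terms and variance $n\sigma^2$. The Berry–Esseen error for its normal approximation is at most $CE|\psi|^3/(\sigma^3\sqrt n)\le C/(\sigma\sqrt n)$. This follows from the classical inequality by splitting $\Psi$ into arbitrarily many i.i.d. pieces.

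If $\sigma\sqrt n\ge N^{1/6}$, then (C.1) has probability at most $\alpha-\gamma+CN^{-1/6}$. Otherwise, note that $\ell_0\ge N^{1/4}p^{-3/8}\sqrt p\ge N^{1/4}$. Chebyshev's inequality then bounds the probability of (C.1) by $N^{1/3}/N^{1/2}=N^{-1/6}$.

The algorithm never rejects when $\tilde N>N$. Adding $\gamma$ completes the proof. ∎

### C.2 Proof of Theorem 3.2(i)

Fix $\theta\in\Theta$. Write $\Xi=\Xi_\theta$, $\zeta=\zeta(\bar c)$, and

$$
\bar U=N\zeta+N^{1/4}(N\zeta)^{1/2}\le2N\zeta+\sqrt N.
$$

**Step 1.** We bound the margin. Let $y=\bar c\sqrt p\le\sqrt p$ and $L=\lceil\log(e+y)/40\rceil\ge1$. Then $e^{10L}\lesssim(e+y)^{1/4}\lesssim p^{1/8}$. By (3.1), Lemma A.2, and the definition of $t$,

$$
p^{3/4}e^{10L}\lesssim N\zeta,\qquad \sqrt{pH_L}\lesssim\frac{p^{3/4}\sqrt y}L\lesssim N\zeta,\qquad tp^{3/4}\lesssim p^{3/4}+N^{1/4}p^{3/8}\le\bar U .
$$

It follows that $\ell_L\lesssim tp^{5/8}\lesssim\bar U$ and

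$$
\sqrt{p\ell_L}=(tp^{3/4}\cdot p^{3/4}e^{10L})^{1/2}\lesssim\bar U.
$$

Since $t\ge1$, we have $\hat H_L^+\le H_L+\Xi\ell_L$. Therefore

$$
U_{\hat L}\le U_L\lesssim(1+\Xi)^{1/2}\bar U. \tag{C.2}
$$

**Step 2.** We bound the remainder at the selected order. For every $L\ge0$ and $V\in\{D,Y-\theta D\}$, Lemmas A.2 and A.3 give

$$
|R_L[V]|\le2\sqrt{(p/\varepsilon)(\hat H_L^++\Xi\ell_L)}+\Xi\ell_L\le2(1+\Xi)U_L .
$$

By (C.2) and (A.2),

$$
E[U_{\hat L}]+E|R_{\hat L}[V]|\lesssim\bar U. \tag{C.3}
$$

**Step 3.** We bound the diameter. Suppose that $\tilde N\le N$. The statistic $T_{\hat L}[Y-\theta D]$ is affine in $\theta$ with slope $-T_{\hat L}[D]$, and $\sup_\theta\hat S(\theta)\lesssim\tilde N^{1/2}$. Hence

$$
|T_{\hat L}[D]|\operatorname{diam}CI_\alpha\lesssim\tilde N^{1/2}+U_{\hat L}.
$$

Because the diameter is at most $2$,

$$
nB\operatorname{diam}CI_\alpha\lesssim\tilde N^{1/2}+U_{\hat L}+|R_{\hat L}[D]|+\Big|\sum_{i\le\tilde N}\varphi^D(W_i)-nB\Big| .
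$$

The sum in the last term has mean $nB$ and variance $O(n)$. By (C.3), the right side has expectation $O(\sqrt N+N\zeta)$. The event $\tilde N>N$ adds at most $2\exp(-N^{1/3}/2)\lesssim N^{-1/2}$ to the expected diameter. ∎

### C.3 Proof of Theorem 3.2(ii)

Put $\delta=(1-2\alpha)/4$. Let $\omega\in(0,1/2)$ be a sufficiently small constant depending only on $\alpha$. In Steps 1–4, $C$ denotes absolute constants.

**Step 1.** We obtain the parametric term. Compare the single-cell laws $\Pi(b,0)\in\mathcal Q(b,h)$ and $\Pi(b,\tau)$, where $\tau=\omega\min\{1,1/(b\sqrt N)\}$. By (A.3), the $\chi^2$ divergence of their $N$-samples is at most $e^{16\omega^2}-1$. For small $\omega$, Lemma A.4(ii) gives the lower bound

$$
\delta\omega\min\{1,1/(b\sqrt N)\}. \tag{C.4}
$$

**Step 2.** We construct two priors. The parameters depend on the size of $h\sqrt p$.

- Case (a), $h\sqrt p\le1$: take $L=1$ and $\lambda_0=\omega p^{-1/4}$.
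- Case (b), $h\sqrt p>1$: take $L=48\log(e+h\sqrt p)$ and $\lambda_0=\omega\sqrt h/L$.

In both cases,

$$
\omega\sqrt h\le\lambda_0L\le\omega,\qquad p\lambda_0\ge\omega N\zeta(h)/68. \tag{C.5}
$$

Set $k=\min\{p-1,\lfloor\omega^2bN/\lambda_0\rfloor\}$ and $q=1/(2L)$. Give the large cell the law $\Pi(2b,0)$.

Independently for each of the $k$ small cells, draw $J$ as in Lemma A.6 and set $u=J^2/L$. With probability $q$, independently of $J$, the cell is a *noise cell* of type $(u+1,0)$. Otherwise it is *active*, of type $(u+\lambda_0,\lambda_0v)$ with $v\sim K_1$, or *inactive*, of type $(u+\lambda_0,0)$. The priors differ only in which of the non-noise cells are active.

- Under $\nu_1$, the active cells are those with $J$ even.
- Under $\nu_0$, no cell is active in case (a). In case (b), the active cells are those with $J$ odd.

Both priors are supported on $\mathcal P_p$.

**Step 3.** We show that the priors cannot be distinguished. The counts in a small cell are the sum of two conditionally independent Poisson streams. The first has $M\sim\mathrm{Poisson}(u)$ observations with $(Z,D)$ uniform. After averaging over $v$, the second has law $Q$, $F_1$, or $F_0$ in a noise, active, or inactive cell, respectively. Revealing $M$ and the second stream separately can only increase the divergence.

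Write $G=G_e+G_o$. Under $\nu_0$, the law of this augmented observation dominates $q\,G\otimes Q$. The difference between its laws under $\nu_1$ and $\nu_0$ is

$$
(1-q)\,\Gamma\otimes(F_1-F_0),
$$

where $\Gamma=G_e$ in case (a) and $\Gamma=G_e-G_o$ in case (b). Since $|\Gamma|\le G$, Lemma A.5 bounds the $\chi^2$ divergence of one cell by

$$
\frac{2\lambda_0^4}q\sum_i\frac{\Gamma(i)^2}{G(i)}\le4L\lambda_0^4\sum_i|\Gamma(i)|\le\frac{C\omega^4}p .
$$

In case (a), the last inequality uses $\sum_i|\Gamma(i)|\le1$. In case (b), it uses Lemma A.6 and $e^{-L/24}\le1/(h^2p)$.

The cells are independent and $k\le p$, so the total divergence is at most $e^{C\omega^4}-1$. By Lemma A.4(i), the $N$-sample mixtures are within $\delta$ in $\mathrm{TV}$ for small $\omega$ and $N\ge N_0$.

**Step 4.** We separate the two LATEs. Let $m=\sum\lambda_xc_x$, where the sum is over the small cells. The large cell has complier intensity $4bN$ and zero effect, so

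$$
\theta_P=\frac{m}{2(m+4bN)}.
$$

By (A.4), an active cell of intensity $\lambda$ has

$$
c_x=\frac{\lambda_0^2}{4\lambda^2-\lambda_0^2}\le\frac{\lambda_0^2}{3\lambda^2}.
$$

Under $\nu_0$, active cells occur only in case (b), and they have $\lambda\ge1/L$. Thus $c_x\le\omega^2h/3$ and $\lambda c_x\le\omega\lambda_0/3$. Since the large cell has compliance rate $2b\le h$, we obtain

$$
\max_xc_x\le h,\qquad \theta_P\le\theta_-:=\frac{\omega k\lambda_0}{24bN}.
$$

The small cells have expected total intensity at most $Ck/L$. By (C.5) and $b\le\sqrt h$, this is at most $C\omega N$. For small $\omega$, Markov's inequality shows that their total intensity is at most $2N$ with probability at least $1-\delta$. On that event $B\ge4bN/(4N)=b$, so $P\in\mathcal Q(b,h)$.

Under $\nu_1$, each small cell is active with $J=0$ with probability at least $q_0=\Pr(J=0)/2$. Such a cell contributes $\lambda_0/3$ to $m$. Suppose that $k\ge k_0:=4/(q_0\delta)$. Chebyshev's inequality gives $m\ge q_0k\lambda_0/6$ with probability at least $1-\delta$. Since $k\lambda_0\le bN$, on that event

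$$
\theta_P\ge\theta_+:=\frac{q_0k\lambda_0}{60bN}.
$$

Taking $\omega\le q_0/5$ ensures that $\theta_-\le\theta_+/2$.

**Step 5.** We conclude. If $k\ge k_0$, Lemma A.4(ii) and (C.5) give

$$
\sup_{P\in\mathcal Q(b,h)}E_P[\operatorname{diam}CI]\gtrsim\frac{k\lambda_0}{bN}\ge\frac12\min\Big\{\frac{p\lambda_0}{bN},\omega^2\Big\}\gtrsim\min\Big\{\frac{\zeta(h)}b,1\Big\}.
$$

Together with (C.4), this proves the claim. If $k<k_0$, then $p\lesssim1$ or $bN\lesssim1$. In the first case $\zeta(h)\lesssim1/N$, and in the second $1/(b\sqrt N)\gtrsim1$. In both cases (C.4) alone suffices. ∎

### C.4 Proof of Theorem 3.3

*Part (i).* The stated sufficient condition follows from $\sqrt N\zeta(\bar c)\le(p\sqrt{\bar c}+p^{3/4})/\sqrt N$.

If $\sqrt N\zeta(\bar c)\to0$, then $\bar U=o(\sqrt N)$ and $p^{3/4}=o(\sqrt N)$. Hence $\gamma\to0$ and $z_*\to\Phi^{-1}(1-\alpha/2)$. Write $\psi_i=\psi(W_i;\theta_N,\eta_0)$. By (C.3),

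$$
U_{\hat L}=o_P(\sqrt N),\qquad T_{\hat L}[Y-\theta_ND]=\sum_{i\le\tilde N}\psi_i+o_P(\sqrt N).
$$

The $\psi_i$ are bounded and have mean $O(N^{-1/2})$, and $N-\tilde N=O_P(N^{2/3})$. Replacing $\tilde N$ by $N$ therefore changes the sum by $O_P(N^{1/3})$. Lemma A.3 gives $\hat S(\theta_N)/\sqrt N=\Omega(\theta_N)^{1/2}+o_P(1)$.

Up to $o_P(1)$, both tests thus compare $|\sum_{i\le N}\psi_i|/\sqrt{N\Omega(\theta_N)}$ with $\Phi^{-1}(1-\alpha/2)$. By the central limit theorem, the standardized sum is asymptotically normal with unit variance and mean $\sqrt NB(\theta_P-\theta_N)/\Omega(\theta_N)^{1/2}$. Both claims follow.

*Part (ii).* Constants here may depend on $\kappa$ and $\theta_0$. Let $K_0,K_1$ be as in (A.5), and put

$$
b=\frac\kappa{\sqrt N},\qquad k=\min\{p-1,\lfloor N^{3/4}\rfloor\},\qquad c_*=\int\frac{-v_1v_2}{1-v_1^2}\,K_1(dv)=\frac13,
$$

$$
m_*=\frac{2Nb\,\theta_0}{1/2-\theta_0},\qquad \lambda_0=\frac{2m_*}{kc_*}\asymp\frac{\sqrt N}k\to0 .
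$$

Start from the two-type priors $(k,1/2,\lambda_0,K_0)$ and $(k,1/2,\lambda_0,K_1)$. In both, give the large cell the law $\Pi(b,0)$. Since $k\lambda_0^4\asymp N^2/k^3\to0$, Lemma A.5 shows that the two Poisson mixtures are within $o(1)$ in $\mathrm{TV}$. We now modify each prior slightly.

Under the second prior, the small-cell total $m=\sum\lambda_x\Delta_x(D)$ has mean $m_*$ and variance at most $k\lambda_0^2$. Hence $m/m_*\to1$ in probability. Put

$$
\tau=\frac{(\theta_0-1/2)(m-m_*)}{2Nb}=o_P(1).
$$

Whenever $|\tau|\le1/2$, replace the law of the large cell by $\Pi(b,\tau)$. With probability tending to one, the resulting law satisfies

$$
\frac{E[\Delta_X(Y)]}{E[\Delta_X(D)]}=\frac{m/2+2Nb\tau}{m+2Nb}=\theta_0,
$$

so it belongs to the null hypothesis. By (A.3), the change in $\mathrm{TV}$ is at most $E\min\{1,(32Nb^2\tau^2)^{1/2}\}\to0$. Call the modified prior $\nu_1$.

Under the first prior, every small cell has the law $\Pi(0,0)$. Replace it by $\Pi(b,0)$. The small cells have total intensity at most $k$, so by (A.3) the change in $\mathrm{TV}$ is at most $(16kb^2)^{1/2}\to0$. Call the modified prior $\nu_0$. Every law in its support has $B=b$, $\theta_P=0$, and $X$ independent of the other variables.

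The average rejection probability under $\nu_1$ is at most $\alpha+o(1)$. By Lemma A.4(i), the same holds under $\nu_0$. Some law $P_N$ in the support of $\nu_0$ has rejection probability no larger than that average. ∎

### C.5 Proof of Proposition 1

*Upper bound.* Use the subsample from Step 1 of Algorithm 2.1, and accept if $\tilde N>N$. Under the null, $T_0[D]$ and $\hat H_0$ both have mean zero. Under every law, Lemmas A.2 and A.3 bound their standard deviations by $s_1=C_1N\varrho$ and $s_2=C_1\min\{p,N\}^{1/2}$, where $C_1$ depends only on $\varepsilon$. Reject if $T_0[D]>us_1$ or $\hat H_0>us_2$, where $u=2/\sqrt\delta$.

The same lemmas give

$$
nB=E\,T_0[D]+\beta_0\le E\,T_0[D]+\sqrt{pH_0/\varepsilon}.
$$

If $B\ge C\varrho$ with $C$ large, then $E\,T_0[D]\ge2us_1$ or $H_0\ge2us_2$. By Chebyshev's inequality, the risk is at most $3/u^2+P(\tilde N>N)$. This is at most $\delta$ for $N\ge N_0$.

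*Lower bound.* Let $\omega$ be small, depending on $\delta$. Comparing $\Pi(0,0)$ with $\Pi(\omega/\sqrt N,0)$ and using (A.3) gives the term $N^{-1/2}$. This suffices when $p$ is bounded by a constant depending on $\delta$.

For larger $p$, give the large cell the law $\Pi(0,0)$. Use the two-type priors with (A.5) and

$$
k=\min\{p-1,\lfloor N^{3/2}\rfloor\},\qquad q=\tfrac12\min\{1,N/k\},\qquad \lambda_0=\omega(q/k)^{1/4}.
$$

By Lemmas A.4(i) and A.5, the $N$-sample mixtures are within $\delta/2$ in $\mathrm{TV}$. The first prior has $B=0$.

Under the second prior, the complier intensity is at least $k\lambda_0/12$ with probability at least $1-4/k$. The expected total intensity is at most $2N+kq+k\lambda_0\le4N$. Hence, with probability at least $1-\delta/2$,

$$
B\gtrsim\frac{k\lambda_0}N\gtrsim\min\Big\{1,\frac{p^{1/2}\min\{p,N\}^{1/4}}N\Big\}.
$$

Every test therefore has risk at least $1-\delta$ at this separation. Taking the larger of the two separations proves the claim. ∎

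### C.6 Proof of Proposition 2

Replace (A.5) by the uniform laws on the vertices of two concentric squares:

$$
K_0\text{ on }\{\pm(0.5,0),\ \pm(0,0.5)\},\qquad K_1\text{ on }\{\pm(0.4,-0.3),\ \pm(0.3,0.4)\}.
$$

Both laws are symmetric and have covariance matrix $I/8$. Their moments therefore agree up to degree three, and Lemma A.5 applies with $r=4$.

By (A.4), the first stage is zero on the support of $K_0$. Under $K_1$, it equals $1/7$ or $-12/91$ with equal probability, so $c_*=1/182>0$. Cells with a negative first stage are realized with defiers and no compliers. Every small cell still has $\Delta_x(Y)=\Delta_x(D)/2$.

Define $k$, $m_*$, and $\lambda_0$ as in the proof of Theorem 3.3(ii), using this value of $c_*$. Now $k\lambda_0^8\asymp N^4/k^7\to0$, so the two mixtures are within $o(1)$ in $\mathrm{TV}$. Modify the second prior exactly as in that proof. With probability tending to one, it produces a law in $\mathcal P_p^\pm$ with $E[\psi(W;\theta_0,\eta_0)]=0$.

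Leave the first prior unmodified. Its only compliers are in the large cell, and its small cells have total intensity at most $k\le N$. Every law in its support thus belongs to $\mathcal Q(b/2,b)$ and has $\theta_P=0$. It also satisfies

$$
\Omega(\theta_0)\ge E[\operatorname{Var}(Y\mid D,Z,X)]\ge3/16.
$$

By Lemma A.4(i), the average rejection probability under this prior is at most $\alpha+o(1)$. Some law in its support does no better than the average. ∎
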